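# Cramér-Rao Bounds for the β-model from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the closed-form Cramér-Rao bounds of Wahlström, Skog, La Rosa, Händel, and Nehorai for the undirected, directed, and generalized β-models with homogeneous edge probabilities. Multiplying by the Fisher information matrix amounts to taking the row and column sums of an additive table whose diagonal is left out. Adding one row sum to one column sum, and then interchanging the two indices, gives two equations in two unknowns. Their solution yields the entire inverse Fisher information matrix in all three models. No block inversion, rank-one update, or eigendecomposition is needed.

**Index Terms:** β-model, Cramér-Rao bounds, Fisher information, random graphs.

## I. Introduction

The β-model is a random graph with independent edges, in which the log-odds of an edge is the sum of two parameters, one for each endpoint. It has an undirected [1] and a directed [2] version. Wahlström et al. [3] let the parameters depend linearly on graph-level covariates, and found the exact inverse of the Fisher information matrix (FIM) when all nodes have the same parameter values. This formula, given in [3, eqs. (22), (25)–(30)], is the main mathematical result of their paper.

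The aim of this note is to simplify its proof. In [3], the FIM is computed separately for each of three models. The directed case is then inverted by two levels of block inversion, which take four Schur complements and three applications of the Sherman-Morrison formula. The undirected case is inverted on its own.

The same matrix has been studied in other settings. For unequal parameters, Yan, Leng, and Zhu [4] approximate its inverse. Qu et al. [5] record the exact inverse of the unweighted matrix in their supplementary material, whose derivation is not compared here. After a change of signs, the unweighted matrix is the Laplacian of the complete bipartite graph $K_{n,n}$ minus a perfect matching, with one row and column deleted. It can therefore be inverted using Green's functions of distance-regular graphs [6], [7, Thm. 10]. That route requires a general theorem, the intersection numbers of the graph, and a change of normalization.

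The closest earlier work concerns two-way tables with a missing diagonal, which appear in Yates's analysis of reciprocal crosses [8] and in the round-robin analysis of variance of Warner, Kenny, and Stoto [9], [10, App. B]. Up to notation, equation (17) below is the round-robin formula for a fitted value, and no novelty is claimed for it. The round-robin effects are normalized to sum to zero, whereas [3] fixes one parameter at zero.

Here, we work with the table entries themselves, which do not depend on any normalization. One identity, (16), determines them all. The diagonal of the table then gives the undirected bound, and its last row and column give the directed bound. The complete proof is in the two appendices and uses none of the results cited above.

## II. Estimation Framework

The graphs have $n$ nodes and no loops. We write $\mathcal S(t)=1/(1+e^{-t})$. All edge counts are mutually independent.

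### A. The Undirected β-model

The parameter is $\boldsymbol\theta=[\beta_1\ \dots\ \beta_n]^\top$. For each $i<j$, one observes

$$
Y_{ij}\sim\mathrm{Bin}(N_{ij},p_{ij}),\qquad p_{ij}=\mathcal S(\beta_i+\beta_j). \tag{1}
$$

### B. The Directed β-model

For each ordered pair $i\ne j$, one observes

$$
Y_{ij}\sim\mathrm{Bin}(N_{ij},p_{ij}),\qquad p_{ij}=\mathcal S(\alpha_i+\beta_j). \tag{2}
$$

Identifiability is ensured by fixing $\beta_n=0$, so that $\boldsymbol\theta=[\alpha_1\ \dots\ \alpha_n\ \beta_1\ \dots\ \beta_{n-1}]^\top$.

### C. The Generalized β-model

Given known covariates $\mathbf x_1,\dots,\mathbf x_L\in\mathbb R^K$, one observes, for each $i\neq j$ and each $\ell$,

$$
Y_{ij,\ell}\sim\mathrm{Bin}\big(N_{ij,\ell},p_{ij}(\mathbf x_\ell)\big),\qquad
p_{ij}(\mathbf x)=\mathcal S\big((\boldsymbol\alpha_i+\boldsymbol\beta_j)^\top\mathbf x\big). \tag{3}
$$

Here, $\boldsymbol\beta_n=\mathbf 0$, and $\boldsymbol\theta$ stacks the vectors $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_n,\boldsymbol\beta_1,\dots,\boldsymbol\beta_{n-1}\in\mathbb R^K$. The undirected version has $\boldsymbol\alpha_i=\boldsymbol\beta_i$, uses only the pairs $i<j$, and stacks $\boldsymbol\beta_1,\dots,\boldsymbol\beta_n$ without any constraint. Models (1) and (2) correspond to $K=L=1$ and $\mathbf x_1=1$.

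To treat all cases together, let $\mathbf e_k$ be the $k$th unit vector. For undirected graphs, put $\mathbf g_{ij}=\mathbf e_i+\mathbf e_j\in\mathbb R^n$. For directed graphs, put $\mathbf g_{ij}=\mathbf e_i+\mathbf e_{n+j}\in\mathbb R^{2n-1}$, with $\mathbf e_{2n}=\mathbf 0$. In both cases,

$$
p_{ij}(\mathbf x)=\mathcal S\big((\mathbf g_{ij}\otimes\mathbf x)^\top\boldsymbol\theta\big), \tag{4}
$$

where $\otimes$ is the Kronecker product. Sums over $(i,j)$ run over the observed pairs.

## III. Cramér-Rao Bounds

Let $\mathbf s$ be the score and $\boldsymbol{\mathcal I}=\mathbb E[\mathbf s\mathbf s^\top]$ the FIM. When $\boldsymbol{\mathcal I}$ is invertible, the Cramér-Rao bound (CRB) states that every regular unbiased estimator satisfies $\mathrm{Cov}(\hat{\boldsymbol\theta})\succeq\mathbf P$, where $\mathbf P=\boldsymbol{\mathcal I}^{-1}$ [11]. Appendix A shows that, in every model and for all parameter values,

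$$
\boldsymbol{\mathcal I}=\sum_{(i,j)}\mathbf g_{ij}\mathbf g_{ij}^\top\otimes\mathbf W_{ij},\qquad
\mathbf W_{ij}=\sum_{\ell=1}^L N_{ij,\ell}\,p_{ij}(\mathbf x_\ell)\big(1-p_{ij}(\mathbf x_\ell)\big)\mathbf x_\ell\mathbf x_\ell^\top. \tag{5}
$$

The closed forms (6), (8), and (11) below, proved in Appendices A and B, make up the result of [3]. As in that paper, they assume that $n>2$ and that every number of measurements equals the same $N\ge1$. We let $\mathbf I$, $\mathbf J$, and $\mathbf 1$ denote the identity matrix, the all-ones matrix, and the all-ones column.

### A. The Undirected β-model

Suppose that $\beta_i=\beta$ for all $i$, and put $p=\mathcal S(2\beta)$. Then

$$
\mathbf P=\frac{\mathbf C_{\rm u}}{Np(1-p)},\qquad
\mathbf C_{\rm u}=\frac1{n-2}\Big(\mathbf I-\frac{\mathbf J}{2(n-1)}\Big), \tag{6}
$$

where the matrices have order $n$. In particular,

$$
Np(1-p)\,\mathrm{Var}(\hat\beta_i)\ge\frac{2n-3}{2(n-1)(n-2)}. \tag{7}
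$$

### B. The Directed β-model

Suppose that $\alpha_i=\alpha$ and $\beta_i=0$ for all $i$, and put $p=\mathcal S(\alpha)$. Then

$$
\mathbf P=\frac{\mathbf C_{\rm d}}{Np(1-p)}, \tag{8}
$$

where

$$
\mathbf C_{\rm d}=\frac1{n(n-2)}
\begin{bmatrix}
(n-1)\mathbf I+\frac{n^2-3n+1}{n-1}\mathbf J & \frac{n(n-2)}{n-1}\mathbf 1 & \mathbf I-(n-1)\mathbf J\\[1ex]
\frac{n(n-2)}{n-1}\mathbf 1^\top & \frac{n(2n-3)}{n-1} & -n\mathbf 1^\top\\[1ex]
\mathbf I-(n-1)\mathbf J & -n\mathbf 1 & (n-1)(\mathbf I+\mathbf J)
\end{bmatrix}. \tag{9}
$$

The blocks have sizes $n-1$, $1$, and $n-1$, and belong to $(\alpha_1,\dots,\alpha_{n-1})$, $\alpha_n$, and $(\beta_1,\dots,\beta_{n-1})$, respectively. This is the matrix of [3, eqs. (26)–(28)] with a common factor taken out. Its diagonal gives, for $i<n$,

$$
\begin{aligned}
Np(1-p)\,\mathrm{Var}(\hat\alpha_i)&\ge\frac{2n-1}{n(n-1)},\\
Np(1-p)\,\mathrm{Var}(\hat\alpha_n)&\ge\frac{2n-3}{(n-1)(n-2)},\\
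Np(1-p)\,\mathrm{Var}(\hat\beta_i)&\ge\frac{2(n-1)}{n(n-2)}.
\end{aligned} \tag{10}
$$

### C. The Generalized β-model

Suppose that $\boldsymbol\alpha_i=\boldsymbol\alpha$ and $\boldsymbol\beta_i=\mathbf 0$ for all $i$, and put $p(\mathbf x)=\mathcal S(\boldsymbol\alpha^\top\mathbf x)$. If

$$
\boldsymbol{\mathcal I}_x=\sum_{\ell=1}^Lp(\mathbf x_\ell)\big(1-p(\mathbf x_\ell)\big)\mathbf x_\ell\mathbf x_\ell^\top
$$

is invertible, that is, if the covariates span $\mathbb R^K$, then

$$
\mathbf P=\frac1N\,\mathbf C_{\rm d}\otimes\boldsymbol{\mathcal I}_x^{-1}. \tag{11}
$$

In the undirected version with $\boldsymbol\beta_i=\boldsymbol\beta$ for all $i$, the same formula holds with $\mathbf C_{\rm u}$ in place of $\mathbf C_{\rm d}$ and with $p(\mathbf x)=\mathcal S(2\boldsymbol\beta^\top\mathbf x)$.

One point about the hypotheses deserves mention. In [3], the directed formulas are also stated and derived with $\beta_1=\dots=\beta_{n-1}=0$, but the choice of zero as the common value is described as costing no generality. Since $\beta_n=0$ has already been fixed, it is a real restriction. For a common value $\beta$ in model (2), put $w=N\mathcal S'(\alpha+\beta)$ and $w_0=N\mathcal S'(\alpha)$. By (5), the diagonal FIM entries of $\alpha_1$ and $\alpha_n$ are $(n-2)w+w_0$ and $(n-1)w$. The matrix $\mathbf C_{\rm d}^{-1}$ has constant diagonal, so $\mathbf P$ is not a multiple of $\mathbf C_{\rm d}$ unless $w=w_0$.

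For arbitrary parameters and numbers of measurements, one still has two-sided bounds. If $\mathbf 0\prec\mathbf W_-\preceq\mathbf W_{ij}\preceq\mathbf W_+$ for all observed pairs, then bounding each term of (5) and inverting gives

$$
\mathbf C\otimes\mathbf W_+^{-1}\preceq\mathbf P\preceq\mathbf C\otimes\mathbf W_-^{-1}, \tag{12}
$$

where $\mathbf C$ is $\mathbf C_{\rm u}$ or $\mathbf C_{\rm d}$, as appropriate.

## IV. Summary

The exact CRBs of [3] were obtained, for every $n>2$ and including all off-diagonal elements, from one identity for the margins of an additive table. The only linear system that has to be solved is of size $2\times2$, and it is the same in all the models.

## Appendix A

We prove (5) and reduce the closed forms to the inversion of a matrix that depends only on $n$.

Up to a constant, a count $Y\sim\mathrm{Bin}(N,\mathcal S(t))$ has log-likelihood $Yt-N\log(1+e^t)$, whose derivative in $t$ is $Y-N\mathcal S(t)$. Hence, by (4),

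$$
\mathbf s=\sum_{(i,j)}\sum_{\ell=1}^L\big(Y_{ij,\ell}-N_{ij,\ell}\,p_{ij}(\mathbf x_\ell)\big)(\mathbf g_{ij}\otimes\mathbf x_\ell). \tag{13}
$$

The terms are independent and have mean zero. Adding their covariances gives (5).

Under the hypotheses of (6), (8), and (11), every $\mathbf W_{ij}$ equals $N\boldsymbol{\mathcal I}_x$, where $\boldsymbol{\mathcal I}_x=p(1-p)$ in the first two cases. Thus,

$$
\boldsymbol{\mathcal I}=\mathbf Q\otimes N\boldsymbol{\mathcal I}_x,\qquad
\mathbf Q=\sum_{(i,j)}\mathbf g_{ij}\mathbf g_{ij}^\top. \tag{14}
$$

A Kronecker product is inverted factor by factor. Since $\mathbf Q$ is square, it therefore suffices to show that $\mathbf z=\mathbf C\,\mathbf Q\mathbf z$ for every $\mathbf z$, with $\mathbf C=\mathbf C_{\rm u}$ or $\mathbf C=\mathbf C_{\rm d}$.

## Appendix B

We recover $\mathbf z$ from $\mathbf Q\mathbf z$. For any real numbers $a_1,\dots,a_n,b_1,\dots,b_n$, define a table and its off-diagonal row and column sums by

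$$
t_{ij}=a_i+b_j,\qquad u_i=\sum_{k\ne i}t_{ik},\qquad v_j=\sum_{k\ne j}t_{kj}. \tag{15}
$$

Their common total is $U=\sum_iu_i=\sum_jv_j=(n-1)\sum_k(a_k+b_k)$. Adding $u_i=(n-1)a_i-b_i+\sum_kb_k$ to $v_j=(n-1)b_j-a_j+\sum_ka_k$ gives, for all $i$ and $j$, equal or not,

$$
\boxed{\,u_i+v_j=(n-1)\,t_{ij}-t_{ji}+\frac{U}{n-1}.\,} \tag{16}
$$

Multiply (16) by $n-1$ and add the same equation with $i$ and $j$ interchanged. The entry $t_{ji}$ cancels, leaving

$$
n(n-2)\,t_{ij}=(n-1)(u_i+v_j)+u_j+v_i-\frac{nU}{n-1}. \tag{17}
$$

*Undirected graphs.* Let $\mathbf z=[a_1\ \dots\ a_n]^\top$ and $b_i=a_i$. Then $\mathbf Q\mathbf z=\sum_{i<j}t_{ij}\mathbf g_{ij}=[u_1\ \dots\ u_n]^\top$, while $v_i=u_i$ and $t_{ii}=2a_i$. For $j=i$, equation (17) reads

$$
(n-2)\,a_i=u_i-\frac{U}{2(n-1)},
$$

which is $\mathbf z=\mathbf C_{\rm u}\mathbf Q\mathbf z$.

*Directed graphs.* Let $\mathbf z=[a_1\ \dots\ a_n\ b_1\ \dots\ b_{n-1}]^\top$ and $b_n=0$. Then

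$$
\mathbf Q\mathbf z=\sum_{i\ne j}t_{ij}\mathbf g_{ij}=[u_1\ \dots\ u_n\ v_1\ \dots\ v_{n-1}]^\top.
$$

The omitted column sum is $v_n=U-V$, where $V=v_1+\dots+v_{n-1}$. Since $a_i=t_{in}$ and $b_i=t_{ni}-t_{nn}$, equation (17) gives, for $i<n$,

$$
\begin{aligned}
n(n-2)\,a_i&=(n-1)u_i+u_n+\tfrac{n^2-3n+1}{n-1}\,U+v_i-(n-1)V,\\
n(n-2)\,a_n&=n\,u_n+\tfrac{n(n-2)}{n-1}\,U-nV,\\
n(n-2)\,b_i&=u_i-u_n-(n-1)U+(n-1)(v_i+V).
\end{aligned} \tag{18}
$$

With $U=u_1+\dots+u_n$, the coefficients in these three lines are the three block rows of the bracketed matrix in (9). In particular, the coefficients of $u_n$ add up to $\frac{n(n-2)}{n-1}$, $\frac{n(2n-3)}{n-1}$, and $-n$. Hence $\mathbf z=\mathbf C_{\rm d}\mathbf Q\mathbf z$, which completes the proof of (6), (8), and (11). ∎
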